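\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\Nf}{\ensuremath{\mathrm{N}^4}}
\newcommand{\satN}{\models_{\mathrm{N}^4}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\eop}{\hfill\rule{1.5mm}{1.5mm}}

\begin{document}
\pagestyle{headings}

\title{A Direct Proof that the Stable Models of a Normal Logic Program
       Are Its Complete Minimal N$^4$ Herbrand Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable Models and Minimal N$^4$ Herbrand Models}
\institute{}
\maketitle

\begin{abstract}
A short proof is given of Bry's theorem that a Herbrand model of a
normal logic program in the logic \Nf\ is stable iff it is complete and
minimal. An \Nf\ Herbrand interpretation is written as a pair
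$X \subseteq Y$ of sets of ground atoms. It is complete iff $X = Y$, and
it satisfies a program iff $X$ satisfies the Gelfond--Lifschitz reduct
with respect to $Y$. The theorem follows because the reduct shrinks when
$Y$ grows. The proof starts from the definitions, allows function symbols
and infinite programs, and uses neither logical consequence in \Nf\ nor
an existence theorem for minimal \Nf\ models.
\end{abstract}

\section{Introduction}

This paper is about the first-order logic \Nf\ of Bry \cite{bry02}, in
which an atom $A$ may be false while $\neg\neg A$ is true.
Interpretations in which every formula agrees with its double negation
are called complete. The main result of \cite{bry02}, its Proposition~9,
identifies the stable models \cite{gelfond88} of a normal logic program
with those of its minimal \Nf\ Herbrand models that are complete.

The original proof passes through logical consequence. It first expresses
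minimality as a family of entailments in \Nf, and then compares these
with classical entailments from the reduct of the program. Both steps can
be omitted. Let $X$ consist of the true ground atoms and $Y$ of the
ground atoms whose double negations are true. A program $\cP$ is then
satisfied exactly when $X$ satisfies the reduct $\cP^Y$. Enlarging $Y$
only removes clauses from the reduct. Hence, to test whether a complete
model is minimal, it is enough to keep $Y$ fixed and try to shrink $X$.
This is the test for stability.

The theorem is proved here in its full generality, and no result of
\cite{bry02} or of any other paper is assumed. Pairs of sets of atoms and
the antimonotonicity of the reduct are standard tools, and a closely
related theorem in classical logic is due to Fern\'andez, Lobo, Minker,
and Subrahmanian \cite{fernandez93}. The contribution is only the direct
proof for \Nf.

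Section~2 fixes the notation and recalls stable models. Sections~3 and~4
restate the definitions of \cite{bry02} in terms of pairs. Section~5
contains the theorem. Section~6 credits earlier work and compares proofs,
stating the limits of the comparison. All three propositions are proved
in the Appendix.

\section{Syntax, Terminology, and Notations}

Throughout, $\cL$ is a first-order language with at least one constant
and with the logical symbols $\bot$, $\neg$, $\wedge$, $\vee$, $\forall$,
$\exists$. Its set of ground atoms is $B_\cL$; the symbol $\bot$ does not
count as an atom. A string of $k$ negation signs is written $\neg^k$.

A {\em normal logic program} $\cP$ is a set of program clauses
\begin{equation}\label{eq:clause}
  A \leftarrow B_1, \ldots, B_m, \neg C_1, \ldots, \neg C_n
  \qquad (m, n \geq 0)
\end{equation}
where $A$, the $B_i$, and the $C_j$ are atoms. The order of the body
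literals will play no role. Programs are finite in \cite{bry02}; here
they may be infinite.

A set $X \subseteq B_\cL$ is identified with the classical Herbrand
interpretation in which exactly the atoms of $X$ are true. Classical
satisfaction is written $\models$, and classical Herbrand models are
ordered by inclusion.

\begin{definition}[Reduct, Stable Model]\label{def:stable}
For $Y \subseteq B_\cL$, the {\em reduct} $\cP^Y$ consists of the clauses
$A \leftarrow B_1, \ldots, B_m$ obtained from those ground instances
{\rm (\ref{eq:clause})} of clauses of $\cP$ in which no $C_j$ belongs to
$Y$. A set $M \subseteq B_\cL$ is a {\em stable model} of $\cP$ if it is
a minimal Herbrand model of $\cP^M$.
\end{definition}

In \cite{bry02}, stability is phrased as $M = \Cn(\cP^M)$, where
$\Cn(\cQ)$ is the set of ground atoms that follow classically from $\cQ$.
This is the same condition. Indeed, for a reduct $\cQ$, the set
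$\Cn(\cQ)$ satisfies $\cQ$ by modus ponens, and it is contained in every
Herbrand model of $\cQ$ by definition. So it is the only minimal one.

An instance with no $C_j$ in $M$ has no $C_j$ in any subset of $M$. Thus
\begin{equation}\label{eq:anti}
  Y \subseteq M \quad\mbox{implies}\quad \cP^M \subseteq \cP^Y .
\end{equation}

\section{N$^4$ Model Theory}

An interpretation in the sense of \cite[Def.~2]{bry02} gives each
predicate symbol $p$ two relations, one for $p$ and one, containing the
first, for $\neg^2 p$. It can therefore be presented as two classical
interpretations.

\begin{definition}[N$^4$ Interpretation]
An {\em \Nf\ interpretation} is a pair $(\cI, \cJ)$ of classical
interpretations of $\cL$ that have the same domain, agree on constants
and function symbols, and satisfy $p^{\cI} \subseteq p^{\cJ}$ for every
predicate symbol $p$. For $p$ of arity $0$, this means that $p$ is true
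in $\cJ$ if it is true in $\cI$.
\end{definition}

\begin{definition}[Formula Valuation]\label{def:val}
Under a variable assignment, every formula is either true or false in
$(\cI, \cJ)$, according to the following rules.
\begin{enumerate}
\item For an atom $A$, the formulas $A$ and $\neg A$ have their classical
      values in $\cI$, and $\neg^2 A$ has the classical value of $A$ in
      $\cJ$. The formula $\neg\bot$ is true, while $\bot$ and
      $\neg^2\bot$ are false.
\item The values of $F \wedge G$, $F \vee G$, $\forall x F$,
      $\exists x F$ are obtained from those of $F$ and $G$ by the
      classical rules.
\item $\neg(F \wedge G)$, $\neg(F \vee G)$, $\neg\forall x F$,
      $\neg\exists x F$ have the respective values of
      $\neg F \vee \neg G$, $\neg F \wedge \neg G$, $\exists x \neg F$,
      $\forall x \neg F$.
\item $\neg^2(F \wedge G)$, $\neg^2(F \vee G)$, $\neg^2\forall x F$,
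      $\neg^2\exists x F$ have the respective values of
      $\neg^2 F \wedge \neg^2 G$, $\neg^2 F \vee \neg^2 G$,
      $\forall x \neg^2 F$, $\exists x \neg^2 F$.
\item $\neg^3 F$ is true iff $\neg^2 F$ is false.
\end{enumerate}
\end{definition}

These are the rules of \cite[Def.~5]{bry02}, regrouped; there, $\bot$ and
$\neg^2\bot$ are false by default. The rules determine a unique
valuation. Exactly one of them applies to each formula, and it either
gives the value outright or reduces it to values of shorter formulas (for
rules 3 and 4, after one use of rule 2).

\begin{definition}[Complete Interpretation]
An \Nf\ interpretation is {\em complete} if $F$ and $\neg^2 F$ have the
same value in it for all formulas $F$ and all variable assignments.
\end{definition}

The following fact is essentially \cite[Prop.~5]{bry02}. It is reproved
in the Appendix without a case analysis on formulas.

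\begin{proposition}\label{prop:complete}
An \Nf\ interpretation $(\cI, \cJ)$ is complete iff $\cI = \cJ$.
\end{proposition}

\section{N$^4$ Herbrand Interpretations}

When the domain is the set of ground terms and each ground term denotes
itself, both components of an \Nf\ interpretation are given by sets of
ground atoms.

\begin{definition}[N$^4$ Herbrand Interpretation, Order]
An {\em \Nf\ Herbrand interpretation} is a pair $(X, Y)$ with
$X \subseteq Y \subseteq B_\cL$. Such pairs are ordered by
\[
  (X, Y) \leq (X', Y') \quad\mbox{iff}\quad
  X \subseteq X' \mbox{ and } Y \subseteq Y' .
\]
\end{definition}

In the notation of \cite[Sect.~4]{bry02}, the pair $(X, Y)$ is the
interpretation $\mathcal{H}^2(S)$ generated by the closed set
$S = X \cup \{\neg^2 A \mid A \in Y\}$. The order $\leq$ is inclusion of
these closed sets. It is the order used in the criterion for minimal
models stated just before Proposition~7 of \cite{bry02}. By
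Proposition~\ref{prop:complete}, the complete \Nf\ Herbrand
interpretations are the pairs $(M, M)$.

\section{Minimal N$^4$ Herbrand Models of Normal Logic Programs}

Following \cite[Def.~13]{bry02}, a program clause is read as the
disjunction of its head and the negations of its body literals.

\begin{definition}[N$^4$ Herbrand Model]\label{def:model}
An \Nf\ Herbrand interpretation $(X, Y)$ is a {\em model} of $\cP$,
written $(X, Y) \satN \cP$, if for each clause {\rm (\ref{eq:clause})} of
$\cP$ the universal closure of
\[
  A \vee \neg B_1 \vee \ldots \vee \neg B_m
    \vee \neg^2 C_1 \vee \ldots \vee \neg^2 C_n
\]
is true in $(X, Y)$. The model is {\em minimal} if it is $\leq$-minimal
among all \Nf\ Herbrand models of $\cP$, complete or not. It is
{\em stable} if it equals $(M, M)$ for a stable model $M$ of $\cP$.
\end{definition}

The last sentence makes explicit the identification of a classical
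interpretation $M$ with $(M, M)$ that is used in the proof of
\cite[Prop.~9]{bry02}.

The doubly negated atoms make a ground clause true precisely when the
reduct discards that clause. This gives a description of all \Nf\
Herbrand models.

\begin{proposition}\label{prop:reduct}
For every normal logic program $\cP$ and all
$X \subseteq Y \subseteq B_\cL$,
\[
  (X, Y) \satN \cP \quad\mbox{iff}\quad X \models \cP^Y .
\]
\end{proposition}

\begin{example}
Take $B_\cL = \{a, b\}$ and the program
$\cP = \{a \leftarrow \neg b \;;\; b \leftarrow \neg a\}$ of
\cite[Ex.~5]{bry02}. Figure~\ref{fig:even} lists its six \Nf\ Herbrand
models. The models $(\{a\}, \{a\})$ and $(\{b\}, \{b\})$ are complete and
minimal, and they are the stable ones. The model $(\emptyset, \{a, b\})$
is minimal but not complete. The model $(\{a, b\}, \{a, b\})$ is complete
but not minimal.
\end{example}

\begin{figure}
\begin{center}
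\begin{tabular}{|c|c|c|}
\hline
$Y$ & $\cP^Y$ & sets $X \subseteq Y$ with $X \models \cP^Y$ \\
\hline\hline
$\emptyset$ & $\{a \leftarrow \;;\; b \leftarrow\}$ & none \\
\hline
$\{a\}$ & $\{a \leftarrow\}$ & $\{a\}$ \\
\hline
$\{b\}$ & $\{b \leftarrow\}$ & $\{b\}$ \\
\hline
$\{a, b\}$ & $\emptyset$ & $\emptyset$, $\{a\}$, $\{b\}$, $\{a, b\}$ \\
\hline
\end{tabular}
\end{center}
\vspace{-1em}
\caption{The \Nf\ Herbrand models of
$\{a \leftarrow \neg b \;;\; b \leftarrow \neg a\}$, read off the
reducts}\label{fig:even}
\end{figure}

\begin{proposition}[Bry's Theorem]\label{prop:main}
For every normal logic program $\cP$, the stable \Nf\ Herbrand models of
$\cP$ are exactly those that are both complete and minimal.
\end{proposition}

\section{Perspectives and Related Work}

The proof does not depend on heads being single atoms. Suppose that heads
are finite disjunctions of atoms, the empty disjunction being $\bot$, and
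that stable models are again the sets $M$ that are minimal Herbrand
models of $\cP^M$, as in \cite{gelfond91}. In the proof of
Proposition~\ref{prop:reduct}, ``$A \in X$'' becomes ``some head atom is
in $X$''. The proof of Proposition~\ref{prop:main} then applies
unchanged.

The proof in \cite{bry02} rests on two auxiliary results. Its
Proposition~7, adapted from Niemel\"a \cite{niemelae96}, characterizes
minimality by \Nf\ entailments; the argument uses a lemma proved by
structural induction and appeals to the existence of minimal models. Its
Proposition~8 relates these entailments to the reduct. The first result
has no counterpart here. The second is replaced by
Proposition~\ref{prop:reduct}, which only evaluates a clause in a single
interpretation.

The direct route also avoids two statements of \cite{bry02} that are too
general as printed. Let $B_\cL = \{p\}$ and consider
$(\emptyset, \{p\})$. Here $\neg p$ and $\neg^2 p$ have the same value
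but their negations do not. This contradicts Proposition~1(8) there,
which is used to prove Proposition~5 there. Moreover,
$(\emptyset, \{p\})$ satisfies $p \leftarrow \neg p$ and $\neg p$ but not
$p$, whereas Proposition~8 there, applied to the closed set
$\{\neg^2 p\}$, asserts that these two premises entail $p$. The
interpretation is incomplete, and the main theorem is not affected.

The closest earlier theorem is that of Fern\'andez, Lobo, Minker, and
Subrahmanian \cite{fernandez93}. They transform a normal program into a
disjunctive program with integrity constraints, and obtain the stable
models from the minimal models that meet the constraints.
Proposition~\ref{prop:main} takes this form when $\neg^2 A$ is read as a
new atom $A'$, the inclusion $X \subseteq Y$ as clauses
$A' \leftarrow A$, and completeness as the constraint that $A'$ implies
$A$. A related treatment of clauses, acknowledged in \cite{bry02}, is
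that of Inoue and Sakama \cite{inoue96}.

Two copies of the atoms also occur in the characterization of stable
models by circumscription due to Lin and Shoham \cite{lin92}; see
Cabalar's presentation \cite[Sect.~3]{cabalar02}. Clauses are read there
as in Proposition~\ref{prop:reduct}, but $Y$ stays fixed during
minimization. It also stays fixed in Pearce's equilibrium logic
\cite{pearce97}. The underlying here-and-there models of a program are
the pairs $X \subseteq Y$ with $X \models \cP^Y$ and, in addition,
$Y \models \cP$ \cite{lifschitz01,turner03}.
Proposition~\ref{prop:reduct} is the \Nf\ analogue of this description,
from which its idea is taken. Amendola et al.\ \cite{amendola16} minimize
here-and-there models in both components, and Heyninck and Bogaerts
\cite[Prop.~5]{heyninck23} prove the corresponding analogue of
Proposition~\ref{prop:main} in approximation fixpoint theory. Finally,
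inclusion (\ref{eq:anti}) is the familiar fact behind Van Gelder's
alternating fixpoint \cite{vangelder93}.

To deduce Bry's theorem from one of these characterizations, one would
still have to translate completeness and satisfaction out of \Nf, as
Propositions~\ref{prop:complete} and~\ref{prop:reduct} do. After that
translation, the proof below needs only inclusion (\ref{eq:anti}). In
this sense it is simpler than such a deduction, as well as simpler than
the proof in \cite{bry02}. No claim is made that its final set-theoretic
step is new. In particular, the text of the proof in \cite{fernandez93}
was not available for comparison, and it may use the same step in
classical notation.

\section*{Appendix: Proofs}

\noindent\textit{Proof of Proposition \ref{prop:complete}:}

\medskip\noindent
{\bf Necessary condition:}
Let $p$ be a predicate symbol of arity $k \geq 0$. Completeness for
$F = p(x_1, \ldots, x_k)$, with distinct variables and under all
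assignments, gives $p^{\cI} = p^{\cJ}$.

\medskip\noindent
{\bf Sufficient condition:}
Let $\cI = \cJ$. The classical valuation in $\cI$ obeys rule~1 of
Def.~\ref{def:val} because $\cI = \cJ$, and it obeys rules 2--5 because
they are classical laws. The rules determine a unique valuation, so the
\Nf\ valuation is the classical one. Classically, $F$ and $\neg^2 F$
always have the same value. \eop

\bigskip\noindent\textit{Proof of Proposition \ref{prop:reduct}:}

\medskip\noindent
The domain is the set of ground terms. So, by rules 1 and 2 of
Def.~\ref{def:val}, $(X, Y) \satN \cP$ iff for every ground instance
(\ref{eq:clause}) of a clause of $\cP$,
\[
  A \in X, \quad\mbox{or some } B_i \notin X,
  \quad\mbox{or some } C_j \in Y .
\]
If some $C_j$ is in $Y$, this condition holds, and the instance
contributes nothing to $\cP^Y$. Otherwise the instance contributes
$A \leftarrow B_1, \ldots, B_m$, and the condition says that $X$
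satisfies this clause. \eop

\bigskip\noindent\textit{Proof of Proposition \ref{prop:main}:}

\medskip\noindent
By Prop.~\ref{prop:complete} and Defs.~\ref{def:stable}
and~\ref{def:model}, the claim is that $M$ is a minimal Herbrand model of
$\cP^M$ iff $(M, M)$ is a minimal \Nf\ Herbrand model of $\cP$. By
Prop.~\ref{prop:reduct}, $M \models \cP^M$ iff $(M, M) \satN \cP$. It
remains to compare the two kinds of minimality.

\medskip\noindent
{\bf Necessary condition:}
Let $M$ be minimal, and let $(X, Y) \leq (M, M)$ be a model of $\cP$. By
Prop.~\ref{prop:reduct}, $X \models \cP^Y$, so $X \models \cP^M$ by
(\ref{eq:anti}). Minimality of $M$ gives $X = M$. Then
$X \subseteq Y \subseteq M$ gives $Y = M$.

\medskip\noindent
{\bf Sufficient condition:}
Let $(M, M)$ be minimal, and let $X \subseteq M$ satisfy $\cP^M$. By
Prop.~\ref{prop:reduct}, $(X, M)$ is a model of $\cP$. Since
$(X, M) \leq (M, M)$, minimality of $(M, M)$ gives $X = M$. \eop

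\end{document}
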